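\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{bound}{Bound}
\newtheorem{definition}{Definition}

\newcommand{\p}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lo}{\mathsf{o}}
\newcommand{\lw}{\mathsf{w}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\lu}{\mathsf{u}}
\newcommand{\lv}{\mathsf{v}}
\newcommand{\lx}{\mathsf{x}}

\begin{document}

\title{A note on the limits of standard converses for the broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the usual kind of converse can prove about the two-receiver
discrete memoryless broadcast channel. Such a converse combines Fano's
inequality with information inequalities, and applies the channel law one
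letter at a time. Suppose its terms are made of messages and output letters,
and no term contains both outputs of the same channel use. We show that the
best possible result is then exactly the UVW outer bound, even if non-Shannon
inequalities are allowed. The restriction to one output per channel use cannot
be dropped, and with a common message the earlier bound of Nair and El Gamal
can be strictly weaker. We also allow any finite number of memoryless auxiliary
receivers, and give an explicit region that no such converse using Shannon-type
inequalities can exclude. For the binary skew-symmetric channel this region
always reaches the sum rate $0.3630$, whereas Marton's sum rate is
$0.3616\ldots$
\end{abstract}

\section{Introduction}

Several outer bounds for the broadcast channel \cite{nae07,lks08,nai08} are
derived from the same ingredients: the messages, the past of one output, the
future of the other, and the Csisz\'ar sum identity. Nair \cite{nai11} showed
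that the New-Jersey bound \cite{lks08}, which has five auxiliaries, collapses
to the following region.

\begin{bound}\label{bd:uvw}
[UVW outer bound: \cite{nai11}] The union of non-negative rate triples
satisfying
\begin{align*}
R_0&\le m:=\min\{I(W;Y),I(W;Z)\}\\
R_0+R_1&\le m+I(U;Y|W)\\
R_0+R_2&\le m+I(V;Z|W)\\
R_0+R_1+R_2&\le m+I(V;Z|W)+I(X;Y|V,W)\\
R_0+R_1+R_2&\le m+I(U;Y|W)+I(X;Z|U,W)
\end{align*}
over all $(U,V,W)\to X\to(Y,Z)$. The auxiliaries may be taken to have bounded
cardinalities, so the region is closed.
\end{bound}

\medskip
Was the collapse an accident? One could keep more auxiliaries, retain the
Csisz\'ar identities as constraints as in \cite{nai08}, expand in many orders
at once, or bring in non-Shannon inequalities. We show that none of this
improves on Bound~\ref{bd:uvw}, for any channel, as long as no term contains
both $Y_i$ and $Z_i$.

\begin{remark}
The question should be read against the following later work.
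\begin{itemize}
\item Bound~\ref{bd:uvw} is not tight in general \cite{ggny}. Gohari and Nair
\cite{gon22} improved it by introducing \emph{auxiliary receivers}; see also
\cite{gln,gln26}. Our construction gives a limit for that method as well.
\item Marton's inner bound \cite{mar79} is not tight in general either
\cite{hll26}. Salek and Smith \cite{sas26} characterize the capacity region
using auxiliaries of unbounded size that obey a stationarity condition. Their
converse is not of the kind studied here.
\end{itemize}
\end{remark}
\medskip

To make the question precise, we list the properties of a code that these
converses use. Alphabets are finite, logarithms are to base two, and $h_2$ is
the binary entropy function. Let $q$ be a memoryless channel from $X$ to a
finite list $\cO$ of outputs. The list contains $Y$ and $Z$, and any other
members are auxiliary receivers. Let $\cJ$ be a family of subsets of $\cO$ that
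is closed under taking subsets and includes
$$\cJ_0:=\{\emptyset,\{Y\},\{Z\}\}.$$
It specifies which outputs of one channel use may appear in the same term. We
identify $J\in\cJ$ with the tuple of its members.

At block length $n$, the \emph{symbols} are the messages
$M=\{M_0,M_1,M_2\}$ and the letters $O_i$ with $O\in\cO$, $1\le i\le n$. For a
set $C$ of symbols put $C[i]=\{O:O_i\in C\}$. Call $C$ \emph{admissible} if
$C[i]\in\cJ$ for all $i$. For a set function $h$ write
$h(D|C)=h(C\cup D)-h(C)$.

\begin{definition}
An $(n,\epsilon)$ \emph{pseudo-code} of rates $(R_0,R_1,R_2)$ is a real
function $h$ on the admissible sets with the following properties.
\begin{itemize}
\item[(P1)] $h(\emptyset)=0$, $h$ is non-decreasing, and
$h(C)+h(D)\ge h(C\cup D)+h(C\cap D)$ whenever $C\cup D$ is admissible.
\item[(P2)] $h(M_k)\ge n(R_k-\epsilon)$ for each $k$, $h(M)=\sum_k h(M_k)$,
$h(M_0,M_1|Y^n)\le n\epsilon$, and $h(M_0,M_2|Z^n)\le n\epsilon$.
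\item[(P3)] For each $i$ there is a joint distribution of all the symbols and
of an input $X_i$, called the $i$th \emph{witness}. In it the messages are
independent and uniform, and they determine $X_i$. Given the messages, the
outputs at different times are independent, and those at time $i$ have law
$q(\cdot|X_i)$. Its entropies satisfy
$$|h(J_i|C)-H(J_i|C)|\le\epsilon$$
for all $J\in\cJ$ and all admissible $C$ with $C[i]=\emptyset$. The messages
and the letters at times other than $i$ may have any finite alphabets.
\end{itemize}
Let $\cP(\cJ)$ be the set of non-negative triples that, for every $\epsilon>0$,
have $(n,\epsilon)$ pseudo-codes for all large $n$. For $\cO=\{Y,Z\}$, define
$\cP^*\subseteq\cP(\cJ_0)$ by requiring in addition that $h$ extend to an
\emph{almost entropic} function, i.e.\ a limit of entropy functions, on all
sets of symbols.
\end{definition}

\begin{remark}
The definition is to be understood as follows.
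\begin{itemize}
\item The entropy function of a reliable code is a pseudo-code, with the code
as every witness. Thus $\cP(\cJ)$ is an outer bound. It is the best one that
can be proved from (P1)--(P3), since such a proof applies to pseudo-codes too.
The region $\cP^*$ plays the same role when all unconstrained information
inequalities may be used.
\item These proofs may take any admissible sets as auxiliaries and use any
orders of expansion. Through (P3) they may use single-letter facts about $q$,
such as a less-noisy relation. Terms like $I(X_i;J_i|C)$ are covered by writing
$M$ for $X_i$. The tolerance in (P3) is harmless when $O(n)$ single-letter
terms are added up.
\item The derivations in \cite{nae07,lks08,nai08} use $\cJ_0$. Those with
auxiliary receivers in \cite{gon22} use a larger $\cJ$. We do not cover
auxiliary receivers that act on several letters or adapt to the outputs at
other times, nor arguments such as blowing-up.
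\item Treating polymatroids as stand-ins for codes is familiar from network
coding \cite{chg08} and secret sharing \cite{csi97}. Here (P3) is added to
account for a noisy channel.
\end{itemize}
\end{remark}
\medskip

Our main tool is the following inner bound to $\cP(\cJ)$.

\begin{bound}\label{bd:J}
The union of non-negative rate triples satisfying the first three inequalities
of Bound~\ref{bd:uvw} and
$$R_0+R_1+R_2\le m+I(U;Y|W)+I(V;Z|W)-\max_{J\in\cJ}\delta_J$$
over all $(U,V,W)\to X\to\cO$, where
$$\delta_J:=I(U;J|W)+I(V;J|W)-I(X;J|W).$$
\end{bound}

\begin{remark}\label{rk:J}
The choices $J=Y$ and $J=Z$ give the two sum-rate inequalities of
Bound~\ref{bd:uvw}, and $\delta_\emptyset=0$. Also $\delta_J\le I(U;V|W)$ for
every $J$. Hence Bound~\ref{bd:J} lies between Marton's region and
Bound~\ref{bd:uvw}.
\end{remark}

Section~\ref{se:con} constructs pseudo-codes for every point of
Bound~\ref{bd:J}. Section~\ref{se:eq} shows that $\cP^*$ and $\cP(\cJ_0)$ both
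equal Bound~\ref{bd:uvw}, and that this can fail once $Y_i$ and $Z_i$ may
appear together. It also shows that Bound~\ref{bd:uvw} can be strictly better
than the bound of \cite{nae07}, which was left open in \cite{nai11}.
Section~\ref{se:aux} treats auxiliary receivers.

\section{Construction of pseudo-codes}\label{se:con}

We arrange that each set of symbols knows one of five things about a fresh
letter: nothing, $W$, $(U,W)$, $(V,W)$, or everything. A minimization decides
which, and secret sharing turns the outcome into a witness. The last step
extends the modular shift that \cite{naw08,nai11} use to make auxiliaries
independent.

\medskip
\begin{claim}\label{cl:con}
For every $q$ and $\cJ$, Bound~\ref{bd:J} $\subseteq\cP(\cJ)$.
\end{claim}
\medskip

\begin{IEEEproof}
Fix $(U,V,W,X)$ and a triple satisfying the inequalities of Bound~\ref{bd:J}.
Put $a=I(U;Y|W)$, $b=I(V;Z|W)$, $R=R_0+R_1+R_2$ and
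$\kappa=\log|\mathcal X|$.

Consider the lattice of five \emph{levels} $\lo<\lw<\lu,\lv<\lx$, with $\lu$
and $\lv$ incomparable. Attach to them the random variables
$$L_\lo=\emptyset,\quad L_\lw=W,\quad L_\lu=(U,W),\quad L_\lv=(V,W),\quad
L_\lx=(U,V,W,X).$$
The messages are given the levels $\ell_0=\lw$, $\ell_1=\lu$, $\ell_2=\lv$.
Fix $\eta\in(0,1)$, and set $r_k=R_k+\eta$ and
$$d_\lo=0,\quad d_\lw=m+2\eta,\quad d_\lu=m+a+3\eta,\quad d_\lv=m+b+3\eta,
\quad d_\lx=R+3\eta.$$
The inequalities of Bound~\ref{bd:J} give
\begin{gather}
d_\lw>r_0,\quad d_\lu>r_0+r_1,\quad d_\lv>r_0+r_2,\quad d_\lx=r_0+r_1+r_2,
\label{eq:d1}\\
d_\lu+d_\lv-d_\lw-d_\lx\ge\max_{J\in\cJ}\delta_J\ge0.\label{eq:d2}
\end{gather}
For $t\in[n,(1+\eta)n]$, a level $\sigma$ and an admissible set $C$, define
$$g_\sigma(C)=t\,d_\sigma+t\!\!\sum_{k:\,M_k\in C,\ \ell_k\not\le\sigma}\!\!r_k
+\sum_{i=1}^nH(C[i]\,|\,L_\sigma),\qquad h^t(C)=\min_\sigma g_\sigma(C).$$
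The entropies here are computed in the single-letter distribution. Let
$h=\E\,h^t$, with $t$ uniform on its interval. We verify the three properties.

\medskip
\emph{Step 1: property (P1).} By \eqref{eq:d2} and $t\ge n$,
\begin{equation}\label{eq:lat}
g_\lu(C)+g_\lv(C)-g_\lw(C)-g_\lx(C)
=t(d_\lu+d_\lv-d_\lw-d_\lx)-\sum_i\delta_{C[i]}\ge0.
\end{equation}
Since $\lu,\lv$ is the only incomparable pair, $g_\sigma(C)$ is submodular in
$\sigma$. Moreover, adding new symbols to $C$ raises $g_\sigma(C)$ by a
non-negative amount, and this amount is non-increasing in both $C$ and
$\sigma$. So if $C\cup D$ is admissible and $F=C\cap D$, then
\begin{align*}
g_\sigma(C)-g_\sigma(F)&\ge g_{\sigma\vee\tau}(C\cup D)-g_{\sigma\vee\tau}(D),\\
g_\tau(D)-g_\tau(F)&\ge g_{\sigma\vee\tau}(D)-g_{\sigma\vee\tau}(F),\\
g_\sigma(F)+g_\tau(F)&\ge g_{\sigma\vee\tau}(F)+g_{\sigma\wedge\tau}(F).
\end{align*}
Adding these,
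\begin{equation}\label{eq:sub}
g_\sigma(C)+g_\tau(D)\ge g_{\sigma\vee\tau}(C\cup D)+g_{\sigma\wedge\tau}(C\cap D).
\end{equation}
Taking $\sigma,\tau$ to be minimizers for $C,D$ shows that $h^t$ is
submodular. It is clearly non-decreasing, with $h^t(\emptyset)=0$. Thus (P1)
holds.

When $C\subseteq D$, \eqref{eq:sub} also shows that $\sigma\vee\tau$ is a
minimizer for $D$; this is Topkis's argument \cite{top78}. Hence each $C$ has a
largest minimizer $\sigma_t(C)$, and $\sigma_t(C)$ is non-decreasing in $C$.

\medskip
\emph{Step 2: property (P2).} For $S\subseteq M$ and $\sigma\ne\lo$,
$$g_\sigma(S)-g_\lo(S)=t\Big(d_\sigma-\sum_{k:\,M_k\in S,\ \ell_k\le\sigma}r_k\Big).$$
By \eqref{eq:d1} this is positive, except that it vanishes when $S=M$ and
$\sigma=\lx$. Therefore $h^t(S)=t\sum_{M_k\in S}r_k$, which gives the first two
conditions in (P2), and
\begin{equation}\label{eq:msg}
\sigma_t(M)=\lx,\qquad\sigma_t(S)=\lo\ \text{ for }S\subsetneq M.
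\end{equation}
At $C=Y^n$ we have
\begin{align*}
g_\lw-g_\lo&=t(m+2\eta)-nI(W;Y)\le n\eta(\kappa+4),\\
g_\lx-g_\lv\le g_\lu-g_\lw&=t(a+\eta)-na\le n\eta(\kappa+2),
\end{align*}
where the second line uses \eqref{eq:lat}. So $\min\{g_\lu,g_\lx\}$ exceeds
$h^t(Y^n)$ by at most $n\eta(2\kappa+6)$. Adding $M_0$ and $M_1$ to $C$ changes
neither $g_\lu$ nor $g_\lx$. Hence $h(M_0,M_1|Y^n)\le n\eta(2\kappa+6)$, and
likewise for $h(M_0,M_2|Z^n)$. Given $\epsilon$, we now fix $\eta$ with
$\eta(2\kappa+6)\le\epsilon$.

\medskip
\emph{Step 3: the increments of $h$.} Let $C$ be admissible with
$C[i]=\emptyset$, and let $J\in\cJ$. Put $\sigma=\sigma_t(C)$ and
$\tau=\sigma_t(C\cup J_i)\ge\sigma$. Then
$$H(J|L_\tau)\le h^t(J_i|C)\le H(J|L_\sigma),$$
and the two ends differ by at most $I(X;J)\le\kappa$. If $\tau\neq\sigma$, the
definitions of $\sigma$ and $\tau$ force
$$0<g_\tau(C)-g_\sigma(C)\le\kappa.$$
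For each of the nine pairs $\sigma<\tau$, this difference has the form $ct-e$.
Here $e\ge0$ does not depend on $t$, and $c$ depends only on $\sigma$, $\tau$
and $C\cap M$. The difference can be positive only if $c>0$. Let $c_*$ be the
least positive one among the finitely many values of $c$; it does not depend on
$n$. The event $\tau\ne\sigma$ confines $t$ to nine intervals of length at most
$\kappa/c_*$. Consequently
\begin{equation}\label{eq:inc}
\big|h(J_i|C)-\E\,H(J|L_{\sigma_t(C)})\big|\le\frac{9\kappa^2}{c_*\eta n},
\end{equation}
which is below $\epsilon/2$ for large $n$.

\medskip
\emph{Step 4: the witnesses.} Let $\Sigma$ be the random map
$C\mapsto\sigma_t(C)$. It takes finitely many values, and we take it
independent of $(U,V,W,X)$. Put $\xi_C=(\Sigma,L_{\Sigma(C)})$. Then $\xi_D$ is
a function of $\xi_C$ when $D\subseteq C$, and the expectation in
\eqref{eq:inc} equals $H(J|\xi_C)$.

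Round the law of $\Sigma$ and the law of $(U,V,W,X)$ to rational laws with the
same supports, so finely that each $H(J|\xi_C)$ moves by less than
$\epsilon/2$. All these variables can now be written as functions of one
variable $\Omega$, uniform on a cyclic group. Take the group large enough to
label the values of each $\xi_C$.

Fix $i$. Call $D$ a \emph{team} if it is admissible, has $D[i]=\emptyset$, and
contains at least one output letter. We share $\xi_D$ among the members of each
team $D$, as in \cite{bel88}. Choose an output letter of $D$ as its leader.
Give every other member a fresh uniform key from the group, and give the leader
$\xi_D$ minus the sum of these keys.

Next, let $\Lambda$ be the vector consisting of $\Omega$ and all the keys given
to output letters. Write $\Lambda=\Lambda_0+\Lambda_1+\Lambda_2$ with
$\Lambda_1,\Lambda_2$ fresh and uniform, and give $\Lambda_k$ to $M_k$. In the
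witness, each message and each letter at a time other than $i$ is the list of
everything it was given. The letters at time $i$ are obtained by sending
$X_i=X$ through $q$ with fresh noise.

The vector $\Lambda$ is uniform and independent of the keys given to the
messages. So the messages are independent and uniform. Together they determine
$X_i$ and all letters at times other than $i$. It remains to show that
\begin{equation}\label{eq:wit}
H(J_i|C)=H(J|\xi_C)\quad\text{for admissible $C$ with }C[i]=\emptyset.
\end{equation}
If $C\supseteq M$, both sides equal $H(J|X)$, by \eqref{eq:msg} and the
monotonicity of $\sigma_t$. Otherwise $C$ holds at most two of the $\Lambda_k$.
These are independent of $\Omega$ and all the keys, and may be discarded. For a
team $D\not\subseteq C$, the shares of $\xi_D$ held in $C$ are uniform, and
independent of $\Omega$ and the keys of the other teams. They may be discarded
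too.

What remains is equivalent to the variables $\xi_D$ for the teams
$D\subseteq C$, together with keys independent of $\Omega$. If $C$ contains an
output letter, then $C$ is itself a team, and these $\xi_D$ are jointly
equivalent to $\xi_C$. If it does not, nothing remains, and $\Sigma(C)=\lo$ by
\eqref{eq:msg}. This proves \eqref{eq:wit}, and (P3) follows from
\eqref{eq:inc}.
\end{IEEEproof}

\section{The equivalence between $\cP(\cJ_0)$ and Bound \ref{bd:uvw}}
\label{se:eq}

\begin{claim}\label{cl:eq}
For every two-receiver discrete memoryless broadcast channel,
$$\cP^*=\cP(\cJ_0)=\text{Bound \ref{bd:uvw}}.$$
\end{claim}
\medskip

\begin{IEEEproof}
The inclusion $\cP(\cJ_0)\subseteq$ Bound~\ref{bd:uvw} is the usual converse.
We give it to confirm that it uses only (P1)--(P3). Write $\lesssim$ and
$\approx$ for relations that hold up to a constant multiple of $\epsilon$.

Let $Q$ be uniform on $\{1,\dots,n\}$. Given $Q=i$, draw all variables from the
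$i$th witness. Put $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$ and
$$T=(Q,Y^{Q-1},Z_{Q+1}^n),\quad W=(M_0,T),\quad U=M_1,\quad V=M_2.$$
For $S\subseteq M$, denoted by its indices, let $y_S=h(Y^n|S)/n$,
$z_S=h(Z^n|S)/n$ and $c_S=y_S-H(Y|S,T)$. The chain rule, (P1) and (P3) give
$c_S\gtrsim0$, $c_{012}\approx0$, $y_\emptyset\lesssim H(Y)$ and
$z_\emptyset\lesssim H(Z)$. Summing the differences
$h(S,Y^i,Z_{i+1}^n)-h(S,Y^{i-1},Z_i^n)$ over $i$ gives
$z_S-H(Z|S,T)\approx c_S$. Now (P1) and (P2) yield
\begin{align*}
R_0&\lesssim\min\{y_\emptyset-y_0,\ z_\emptyset-z_0\}\lesssim m-c_0,\\
R_1&\lesssim y_0-y_{01}=I(U;Y|W)+c_0-c_{01},\\
R_2&\lesssim z_{01}-z_{012}\approx I(X;Z|U,W)+c_{01}.
\end{align*}
The partial sums give the first, second and fifth inequalities of
Bound~\ref{bd:uvw}. The other two follow in the same way from
$R_2\lesssim z_0-z_{02}$ and $R_1\lesssim y_{02}-y_{012}$. Since
Bound~\ref{bd:uvw} is closed, we may let $\epsilon\to0$.

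\medskip
We turn to Bound~\ref{bd:uvw} $\subseteq\cP^*$. Take a triple in
Bound~\ref{bd:uvw}, and let $a,b,R$ be as in Section~\ref{se:con}. We first
adjust the auxiliaries.

Replace $U,V$ by $(U,W),(V,W)$. Then pass $W$ alone through an erasure channel,
chosen so that $m=R_0$. This does not decrease
$m+a=I(U,W;Y)-[I(W;Y)-m]$ or $m+b$, and it leaves $I(X;Z|U,W)$ and
$I(X;Y|V,W)$ unchanged. Next, if $a>R_1+R_2$, erase $U$ until $a=R_1+R_2$. The
two inequalities involving $U$ still hold, because now $m+a=R$. Treat $V$ in
the same way. We now have
$$m=R_0,\qquad R_1\le a\le R_1+R_2,\qquad R_2\le b\le R_1+R_2.$$
In particular $R\le m+a+b$. By Remark~\ref{rk:J}, the triple satisfies
Bound~\ref{bd:J} for $\cJ_0$, and the construction of Claim~\ref{cl:con}
applies with $d_\lu,d_\lv\le d_\lx$. The almost entropic functions form a
closed convex cone \cite{zhy97}, so it suffices to extend each $h^t$ to one.

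Insert a sixth level $\lc$ with $\lw<\lc<\lu,\lv$, and put
$d_\lc=d_\lu+d_\lv-d_\lx$. Then $d_\lw\le d_\lc\le\min\{d_\lu,d_\lv\}$. Suppose
for the moment that all dimensions and counts below are integers. Over a large
finite field, choose subspaces with $\dim E_\sigma=t\,d_\sigma$ and
$$0=E_\lo\subseteq E_\lw\subseteq E_\lc=E_\lu\cap E_\lv,\qquad E_\lx=E_\lu+E_\lv.$$
A vector \emph{of level $\sigma$} will mean a generic vector of $E_\sigma$.
Assign $t\,r_k$ vectors of level $\ell_k$ to $M_k$. For $J\in\{Y,Z\}$ put
$\delta_J^+=\max\{\delta_J,0\}$, and assign to each letter $J_i$ new vectors in
the following numbers:
$$\begin{array}{c|ccccc}
\text{level}&\lw&\lc&\lu&\lv&\lx\\ \hline
\text{number}&I(W;J)&\delta_J^+&I(U;J|W)-\delta_J^+&I(V;J|W)-\delta_J^+&
\delta_J^+-\delta_J
\end{array}$$
These are non-negative, since $\delta_J\le\min\{I(U;J|W),I(V;J|W)\}$.

By Rado's theorem \cite{rad42}, generic vectors chosen from subspaces $F_j$,
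$j\in N$, have rank
$\min_{I\subseteq N}\big(\dim\sum_{j\in I}F_j+|N\setminus I|\big)$. Our six
subspaces are closed under sums. So the vectors assigned to any set $C$ of
symbols have rank
\begin{equation}\label{eq:rank}
\min_\sigma\Big(t\,d_\sigma+\#\{\text{vectors of $C$ whose level is}\not\le\sigma\}\Big).
\end{equation}
A rank function is a multiple of an entropy function. As \eqref{eq:rank} is
continuous and homogeneous in the dimensions and counts, it is almost entropic
for their real values as well.

For $\sigma\ne\lc$, the letter $J_i$ has exactly $I(X;J|L_\sigma)$ vectors of
level $\not\le\sigma$. Hence, for admissible $C$, the term of \eqref{eq:rank}
at $\sigma$ is $g_\sigma(C)-\sum_iH(C[i]\,|X)$. The term at $\lc$ exceeds the
term at $\lw$ by $t(d_\lc-d_\lw)-\sum_i\delta^+_{C[i]}$. This is non-negative
by \eqref{eq:d2}, so that term can be omitted. Thus, on admissible sets, $h^t$
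is the sum of \eqref{eq:rank} and $\sum_iH(C[i]\,|X)$. The latter is a
non-negative combination of entropy functions, and the proof is complete.
\end{IEEEproof}

\begin{remark}
In particular, the bound of \cite{nai08}, which keeps the Fano and Csisz\'ar
identities as constraints, is no better than Bound~\ref{bd:uvw}. Here its
equalities are read as they are derived, namely up to terms that tend to zero.
\end{remark}

\subsection{Terms that contain both outputs}

Both examples in this section are built from the Blackwell channel. Let
$\mathcal X=\{0,1,2\}$, $A=1\{X=2\}$ and $B=1\{X=0\}$, and let ${\rm e}$ denote
an erasure. Gohari and Nair \cite{gon22} beat Bound~\ref{bd:uvw} on an erasure
Blackwell channel using an auxiliary receiver. The next claim shows that the
two actual outputs can be enough.

\medskip
\begin{claim}
Let $(Y,Z)$ be $(A,{\rm e})$ or $({\rm e},B)$ with equal probabilities, and let
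$\cJ_1$ consist of all subsets of $\{Y,Z\}$. Then Bound~\ref{bd:uvw} contains a
triple of sum rate $\frac12\log3$, while every triple in $\cP(\cJ_1)$ has sum
rate less than $\frac12\log3-0.0004$.
\end{claim}
\medskip

\begin{IEEEproof}
With $X$ uniform, $U=A$, $V=B$ and $W$ constant, Bound~\ref{bd:uvw} contains
$(0,\frac14\log3,\frac14\log3)$.

Given a pseudo-code for $\cJ_1$, take $Q$ as before and put
$$U=(Q,M_0,M_1,Z^{Q-1},Y_{Q+1}^n),\qquad G=(Q,Y^{Q-1},Z^{Q-1}).$$
The first half of the proof of Claim~\ref{cl:eq}, with time reversed, gives
$h(M)/n\lesssim I(U;Y)+I(X;Z|U)$. By (P1) and (P2) we also have
\begin{align*}
h(M)&\le h(Y^n)-h(Y^n|M)+h(Z^n|M_0,M_1,Y^n)-h(Z^n|M,Y^n)+2n\epsilon,\\
h(M)&\ge h(Y^n,Z^n)-h(Y^n,Z^n|M).
\end{align*}
Expanding these in increasing order of time and using (P3),
$$I(X;Y,Z|G)\lesssim h(M)/n\lesssim I(X;Y)+I(X;Z|Y,U,G).$$
Suppose that the sum rate is at least $\frac12\log3-0.0004$, and let
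$\zeta=0.001$. For small $\epsilon$, these inequalities imply for our channel
that
\begin{align}
\log3-\zeta&\le I(U;A)+H(B|U),\label{eq:b1}\\
\log3-\zeta&\le H(A)+H(B|U,G),\label{eq:b2}\\
H(A|G)+H(B|G)&\le I(U;A)+H(B|U)+\zeta.\label{eq:b3}
\end{align}

Gibbs' inequality gives $H(A)\le\log3-\p(A=0)$. If $(p_0,p_1,p_2)$ is the
conditional law of $X$ given $U$, it follows that
$$I(U;A)+H(B|U)\le\log3-\E[1-p_2+h_2(p_2)-h_2(p_0)].$$
The bracket is at least $\min\{p_2,1-p_2\}$. Indeed $h_2(p_0)\le h_2(p_2)$ when
$p_2\ge\frac12$, and $h_2(p_2)\ge2p_2$ otherwise. Therefore \eqref{eq:b1} gives
$H(A|U)\le h_2(\zeta)$, and \eqref{eq:b3} gives
\begin{equation}\label{eq:b4}
H(A|G)+H(B|G)\le\log3+\zeta<1.59.
\end{equation}

From now on let $(p_0,p_1,p_2)$ be the conditional law of $X$ given $G$. Since
$H(B|U,G)\le H(A|U)+H(B|A,G)$, \eqref{eq:b2} and Pinsker's inequality give
$$\frac{\E(p_0-p_1)^2}{2\ln2}\le\p(A=0)-H(B|A,G)\le\zeta+h_2(\zeta).$$
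Thus $\E(p_0-p_1)^2<0.018$. Exchanging the receivers leaves $G$ unchanged, so
also $\E(p_2-p_1)^2<0.018$. Finally, $h_2(p)\ge4p(1-p)$ shows that
$$h_2(p_0)+h_2(p_2)+4(p_0-p_1)^2+4(p_2-p_1)^2\ge4-12p_1+16p_1^2\ge\tfrac74.$$
Hence $H(A|G)+H(B|G)>1.75-0.144>1.6$, contradicting \eqref{eq:b4}.
\end{IEEEproof}

\subsection{Comparison with the Nair--El Gamal bound}

\begin{bound}\label{bd:ne}
[\cite{nae07}] The union of non-negative rate triples satisfying
\begin{align*}
R_0&\le\min\{I(W;Y),I(W;Z)\}\\
R_0+R_1&\le I(U,W;Y)\\
R_0+R_2&\le I(V,W;Z)\\
R_0+R_1+R_2&\le I(U,W;Y)+I(V;Z|U,W)\\
R_0+R_1+R_2&\le I(V,W;Z)+I(U;Y|V,W)
\end{align*}
over all $(U,V,W)\to X\to(Y,Z)$ with $U$ and $V$ independent.
\end{bound}

The independence may be ignored: shift $U$ and $V$ by uniform keys and put the
keys into $W$ \cite{naw08}. Bounds \ref{bd:uvw} and \ref{bd:ne} agree when
$R_0=0$ \cite{nai11}. With a common message they can differ.

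\medskip
\begin{claim}
Let $Y=A$, and let $Z$ be $B$ or ${\rm e}$ with equal probabilities. Put
$\gamma=\frac34\log3-1=0.1887\ldots$ Then Bound~\ref{bd:ne} contains
$(R_0,1-R_0,\gamma)$ for some $R_0>0$, and Bound~\ref{bd:uvw} contains no such
triple.
\end{claim}
\medskip

\begin{IEEEproof}
Let $\beta=1/\sqrt3$, $\pi^0=(0,1-\beta,\beta)$ and
$\pi^1=(\frac23,0,\frac13)$. We need two facts.

\emph{(i) If $\p(X=2)=\frac12$ and $S\to X\to(Y,Z)$, then
$I(S;Z)-I(S;Y)\le\gamma$. Equality requires that the conditional law $p$ of $X$
given $S$ be $\pi^0$ or $\pi^1$ almost surely.}

Put $r=\beta/(1-\beta)$ and $k=(1+\beta)/(1-\beta)$, so that $k+r^2=(1+r)^2$.
Gibbs' inequality gives $H(B)\le\log\frac2{1+\beta}+\p(X=0)\log k$. Hence
\begin{gather*}
I(S;Z)-I(S;Y)\le\tfrac12\log\tfrac{2}{(1+\beta)r}-1+\E F(p),\\
F(p):=h_2(p_2)-\tfrac12h_2(p_0)+\tfrac12p_0\log k+p_2\log r.
\end{gather*}
For fixed $p_2$, $F$ is strictly convex in $p_0\in[0,1-p_2]$. On the edge
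$p_0=0$ its maximum is $\log(1+r)$, attained only at $\pi^0$. On the edge
$p_0=1-p_2$ its maximum is $\frac12\log(k+r^2)=\log(1+r)$, attained only at
$\pi^1$. Substituting gives the upper bound
$\frac12\log\frac{2}{\beta(1-\beta^2)}-1=\gamma$, which proves (i).

Now let $T$ be binary, with $X\sim\pi^T$ given $T$. The condition
$\p(X=2)=\frac12$ holds exactly when $\p(T=1)=1/(2+2\beta)$, and we fix this
value. Then $\p(X=0)=(1-\beta)/2$, so Gibbs' inequality is tight and
$I(T;Z)-I(T;Y)=\gamma$.

\emph{(ii) If $W\to T\to X$, then $I(W;Y)\le I(W;Z)$, with equality only if
both vanish.}

Generate a bit $Y'$ from $Z$, with $\p(Y'=1|Z=z)$ equal to $3\beta-1$, $0$ and
$1-\beta$ for $z=0$, $1$ and ${\rm e}$ respectively. Then
$\p(Y'=1|T=0)=\beta$ and $\p(Y'=1|T=1)=\frac13$. So $(W,Y')$ has the law of
$(W,Y)$, and $I(W;Z)-I(W;Y)=I(W;Z|Y')$. Every $z$ leads to $Y'=0$ with positive
probability. If the difference vanishes, then
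$p(w|z)=p(w|z,Y'=0)=p(w|Y'=0)$ for all $z$, so $I(W;Z)=0$. This proves (ii).

In Bound~\ref{bd:ne} take $U=A$ and $V=T$, which together determine $X$. Let
$W$ be $T$ erased with probability $\frac45$, and put
$R_0=I(W;Y)=\frac15I(T;Y)>0$. Then $R_0\le I(W;Z)$ by (ii), and
\begin{gather*}
I(U,W;Y)=1,\qquad I(V,W;Z)=\gamma+I(T;Y),\qquad I(U;Y|V,W)=1-I(T;Y),\\
I(V;Z|U,W)=\tfrac15h_2(\beta)\ge\tfrac45\beta(1-\beta)>0.195>\gamma.
\end{gather*}
So $(R_0,1-R_0,\gamma)$ lies in Bound~\ref{bd:ne}.

Conversely, let a triple $(R_0,1-R_0,\gamma)$ satisfy Bound~\ref{bd:uvw}. The
second inequality forces $\p(X=2)=\frac12$. With $S=(V,W)$, the fourth reads
$$\gamma\le I(S;Z)-I(S;Y)-[I(W;Z)-m].$$
Thus equality holds in (i), and $I(W;Z)=m\le I(W;Y)$. By (i), the conditional
law of $X$ given $S$ is $\pi^T$ for a binary function $T$ of $S$, so that
$W\to T\to X$. By (ii), $m=0$, and hence $R_0=0$.
\end{IEEEproof}

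\begin{remark}
This channel is semi-deterministic, so Bound~\ref{bd:uvw} is its capacity
region (take $U=Y$ in Marton's inner bound). Thus, with a common message,
Bound~\ref{bd:ne} is not tight for semi-deterministic channels in general.
\end{remark}

\section{Auxiliary receivers}\label{se:aux}

In the binary skew-symmetric channel, $X=0$ gives $Z=0$ and a uniform bit $Y$,
while $X=1$ gives $Y=1$ and a uniform bit $Z$. Marton's sum rate for this
channel is $0.3616\ldots$ \cite{jon09,nwg10}, and that of Bound~\ref{bd:uvw} is
about $0.3726$. One might hope to close the gap by adding more and more
auxiliary receivers. We find a single choice of $(U,V,W,X)$ that defeats all of
them.

\medskip
\begin{claim}
For the binary skew-symmetric channel, $(0,\,0.1815,\,0.1815)\in\cP(\cJ)$ for
every finite list of memoryless auxiliary receivers and every $\cJ$.
\end{claim}
\medskip

\begin{IEEEproof}
Let $W$ be a uniform bit, with $\p(X=0|W)$ equal to $\frac16$ or $\frac56$
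according to its value. Then $X$ is uniform. Both values lie in
$[\frac5{36},\frac{31}{36}]$, so there are binary $U$ and $V$ with
$$\p(X=0|U,W)\in\{0,\tfrac{31}{36}\},\qquad\p(X=0|V,W)\in\{\tfrac5{36},1\}.$$
Take them conditionally independent given $(W,X)$. For a random variable $S$
write $\mu_S=\E[2X-1|S]$. Then $\mu_X=\pm1$ and $\mu_W=\pm\frac23$, with both
signs equally likely. The variable $\mu_{(U,W)}$ equals $1$ with probability
$\frac{13}{31}$ and $-\frac{13}{18}$ with probability $\frac{18}{31}$. The
variable $\mu_{(V,W)}$ has the law of $-\mu_{(U,W)}$.

Any channel from $X$ to an output $J$ can be written as
$p(j|x)=\pi_j\big(1+\rho_j(2x-1)\big)$, where $\pi_j=\p(J=j)$ and
$|\rho_j|\le1$. For $S\to X\to J$ we then have
$$I(S;J)=\sum_j\pi_j\,\E\,\psi(\rho_j\mu_S),\qquad\psi(s):=(1+s)\log(1+s).$$
The function
$$\phi(s):=\frac{\psi(\sqrt s)+\psi(-\sqrt s)}2
=\frac1{\ln2}\sum_{k\ge1}\frac{s^k}{2k(2k-1)}$$
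is convex on $[0,1]$. From
$\delta_J=I(U,W;J)+I(V,W;J)-I(W;J)-I(X;J)$ we obtain
$$\delta_J=\frac{36}{31}\sum_j\pi_j\Big[\phi\big(\tfrac{169}{324}\rho_j^2\big)
-\tfrac5{36}\,\phi(\rho_j^2)-\tfrac{31}{36}\,\phi\big(\tfrac49\rho_j^2\big)\Big].$$
Since $\frac{169}{324}=\frac5{36}+\frac{31}{36}\cdot\frac49$, convexity gives
$\delta_J\le0$. This holds for every channel from $X$, and hence for every
tuple of outputs.

If $\p(X=0)=p$, then $I(X;Y)=f(p):=h_2(p/2)-p$ and $I(X;Z)=f(1-p)$. To six
decimals,
$$f(\tfrac12)=0.311278,\quad f(\tfrac16)=0.247150,\quad
f(\tfrac56)=0.146535,\quad f(\tfrac{31}{36})=0.124929.$$
Therefore
\begin{align*}
m=I(W;Y)=I(W;Z)&=f(\tfrac12)-\tfrac12f(\tfrac16)-\tfrac12f(\tfrac56)<0.11444,\\
I(U,W;Y)=I(V,W;Z)&=f(\tfrac12)-\tfrac{18}{31}f(\tfrac{31}{36})>0.23873.
\end{align*}
It follows that $m+I(U;Y|W)+I(V;Z|W)>0.3630$. The stated triple thus lies in
Bound~\ref{bd:J}, and Claim~\ref{cl:con} applies.
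\end{IEEEproof}

\section{Conclusion}

The collapse observed in \cite{nai11} is a property of the method. For
converses based on (P1)--(P3) that keep $Y_i$ and $Z_i$ apart, the UVW bound is
the exact limit on every channel, and non-Shannon inequalities do not move it.
Memoryless auxiliary receivers can do better, but with Shannon-type
inequalities they cannot exclude any point of Bound~\ref{bd:J}. In particular,
if Marton's sum rate is optimal for the binary skew-symmetric channel, a proof
must use some property of codes beyond (P1)--(P3). We have not determined
$\cP(\cJ)$ for general $\cJ$, and we do not know whether non-Shannon
inequalities help once several outputs of one channel use may appear together.

\begin{thebibliography}{99}

\bibitem{bel88} J. Benaloh and J. Leichter, \emph{Generalized secret sharing
and monotone functions}, Proc. CRYPTO, 1988.

\bibitem{chg08} T. Chan and A. Grant, \emph{Dualities between entropy functions
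and network codes}, arXiv:0708.4328.

\bibitem{csi97} L. Csirmaz, \emph{The size of a share must be large},
J. Cryptology \textbf{10} (1997).

\bibitem{ggny} Y. Geng, A. Gohari, C. Nair, and Y. Yu, \emph{On Marton's inner
bound and its optimality for classes of product broadcast channels},
arXiv:1105.5438.

\bibitem{gln} A. Gohari, Y. Liu, and C. Nair, \emph{A two auxiliary receiver
outer bound to the capacity region of a two-receiver discrete memoryless
broadcast channel}, preprint.

\bibitem{gln26} A. Gohari, Y. Liu, and C. Nair, \emph{The capacity region for
classes of sum-broadcast channels}, arXiv:2606.12839.

\bibitem{gon22} A. Gohari and C. Nair, \emph{Outer bounds for multiuser
settings: the auxiliary receiver approach}, IEEE Trans. Inform. Theory
\textbf{68} (2022).

\bibitem{hll26} M. Huang, Y. Liu, and Y. Liu, \emph{Sub-optimality of Marton's
inner bound for the two-receiver broadcast channel}, arXiv:2608.19869.

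\bibitem{jon09} V. Jog and C. Nair, \emph{An information inequality for the
BSSC channel}, arXiv:0901.1492.

\bibitem{lks08} Y. Liang, G. Kramer, and S. Shamai, \emph{Capacity outer bounds
for broadcast channels}, Proc. IEEE Inform. Theory Workshop, Porto, 2008.

\bibitem{mar79} K. Marton, \emph{A coding theorem for the discrete memoryless
broadcast channel}, IEEE Trans. Inform. Theory \textbf{25} (1979), 306--311.

\bibitem{nai08} C. Nair, \emph{An outer bound for 2-receiver discrete
memoryless broadcast channels}, arXiv:0807.3593.

\bibitem{nai11} C. Nair, \emph{A note on outer bounds for broadcast channel},
arXiv:1101.0640.

\bibitem{nae07} C. Nair and A. El Gamal, \emph{An outer bound to the capacity
region of the broadcast channel}, IEEE Trans. Inform. Theory \textbf{53}
(2007), 350--355.

\bibitem{naw08} C. Nair and Z. V. Wang, \emph{On the inner and outer bounds for
2-receiver discrete memoryless broadcast channels}, arXiv:0804.3825.

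\bibitem{nwg10} C. Nair, Z. V. Wang, and Y. Geng, \emph{An information
inequality and evaluation of Marton's inner bound for binary input broadcast
channels}, arXiv:1001.1468.

\bibitem{rad42} R. Rado, \emph{A theorem on independence relations}, Quart. J.
Math. \textbf{13} (1942).

\bibitem{sas26} F. Salek and G. Smith, \emph{A single-letter characterization
of the broadcast channel capacity region}, arXiv:2612.20853.

\bibitem{top78} D. M. Topkis, \emph{Minimizing a submodular function on a
lattice}, Oper. Res. \textbf{26} (1978).

\bibitem{zhy97} Z. Zhang and R. W. Yeung, \emph{A non-Shannon-type conditional
inequality of information quantities}, IEEE Trans. Inform. Theory \textbf{43}
(1997).

\end{thebibliography}

\end{document}
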